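# A MINIMAX FORMULA FOR POPULATION SCORING OF HETEROGENEOUS GRAPH ANOMALIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unlabeled graph collection can expose anomalies that look ordinary one at a time. Scoring against the mean departure of the collection achieves this when anomalies share a direction, but it fails when their departures cancel. We determine what an unlabeled population can achieve when anomalies are arbitrarily heterogeneous. For every normal distribution and every finite dictionary of anomaly patterns, we characterize the minimax loss in AUROC relative to an oracle that knows the anomaly distribution. With $n$ references, this loss is the largest drop in Bayes error caused by deleting all pattern likelihood ratios above roughly $n$. The bounds agree up to a factor in $n$ that depends only on the prevalence, the accuracy, and the description length of one pattern. For $K$ Gaussian shifts of norm at most $r$ in dimension $p$ and prevalence $\pi$, the required population size is $(p/\pi^2)\min\{K,e^{r^2/2},e^{c\sqrt p}\}^{1+o(1)}$, where $c$ depends on the accuracy. For categorical features and random graphs, we identify the form of cancellation that raises the exponent from $\sqrt p$ to $p$. For an arbitrary normal distribution and injective graph edits, the worst-case loss is governed by the concentration function of the normal log-likelihood.

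## 1 INTRODUCTION

Graph-level anomaly detection (GLAD) ranks graphs so that those produced by an abnormal mechanism come first. Most detectors fit normal graphs and score each new graph separately (Ma et al., 2022; Qiu et al., 2022). At deployment, however, a whole collection of unlabeled graphs is usually available, and its anomalous members carry information about one another.

PopGLAD (Anonymous, 2027) uses this information by comparing each query with the mean departure of the other graphs. Its authors analyze a Gaussian model in which all anomalies share one shift of norm $r$ in dimension $p$. For fixed $r$, individual distance becomes useless as $p$ grows, while order $p/\pi^2$ references at prevalence $\pi$ recover the optimal direction. They also show that two opposing shifts reduce their score to chance, and they leave rare and heterogeneous anomalies open.

These limitations raise a question that is independent of any particular score. *When anomalies may follow any number of different patterns, how close can an unlabeled population bring a detector to one that knows the anomaly distribution?* Estimating that distribution does not settle the question. A mixture of unrestricted Gaussian shifts cannot be estimated in total variation, uniformly over mixing laws, from any finite sample. Nevertheless, we show that it can be ranked almost optimally.

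Our answer separates anomalies by the likelihood ratio of their own pattern. Contributions with ratio below roughly $n$ can be learned in aggregate, however many patterns there are. Contributions with larger ratio can be spread over so many patterns that the population almost never repeats one, although an oracle still recognizes each of them. These two effects account for the entire minimax loss. Our contributions are as follows:

- We prove a formula for the minimax regret of population scoring that holds for every normal distribution and every finite dictionary of patterns (Theorem 1).
- We solve the Gaussian model under arbitrary heterogeneity, with the sharp exponent in the number of patterns, their norm, the dimension, and the prevalence (Theorem 2).
- We obtain sharp thresholds for categorical features and unlabeled random graphs (Theorem 3), and evaluate the worst case over injective edits for every normal graph distribution (Theorem 4).

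## 2 Related Work

### 2.1 Anomaly Detection with Unlabeled Data

Blanchard et al. (2010) reduce novelty detection with an unlabeled sample to Neyman–Pearson classification and compete with a fixed class of detectors. Unbiased risk estimates of the kind we use are standard in positive and unlabeled learning (du Plessis et al., 2014). The ranking bound for PopGLAD compares its score with the same score under an infinite reference. We compare with the best of all scores, and our lower bounds apply to all learners.

### 2.2 Gaussian Mixtures and Convex Sets

Sharp rates are known for estimating a bounded Gaussian location mixture with a fixed number of components (Doss et al., 2023; He & Cheng, 2026). Diakonikolas & Kane (2024) give a polynomial-time algorithm for $K$ means in a ball of radius $O(\sqrt{\log K})$. Optimal acceptance regions against Gaussian shifts are convex, so the closest result without such restrictions is that of Klivans et al. (2008). They show that learning a convex set from labeled Gaussian examples at constant accuracy takes between $\exp(\Omega(\sqrt p))$ and $\exp(O(\sqrt p\log p))$ examples. Our hard Gaussian instances resemble their random polytopes. For anomaly detection, we obtain the exponent $\sqrt p$ together with its constant.

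### 2.3 Resolvability and Covert Communication

Truncating a likelihood ratio and sampling the remaining mixture is the method of channel resolvability (Han & Verdú, 1993), and the sampling step is Maurey's (Pisier, 1981). Our lower bound uses random coding with threshold decoding (Shannon, 1957). Minimax tests against convex sets are classical (Le Cam, 1973). The constants in Sections 5.1 and 5.2 are known as rates of covert communication (Bash et al., 2013; Bloch, 2016; Wang et al., 2016; Tahmasbi & Bloch, 2019), and our choice of mixing laws follows that literature. Our contribution is the regret formula, which turns these code sizes into sample complexities for arbitrary anomaly distributions.

## 3 Problem Formulation

Let $P_0$ be the known distribution of a normal graph, or of its features, on a space $\mathcal X$. Write $\mathbb E_0$ for its expectation. We observe a collection $\mathcal U=(X_1,\ldots,X_n)$ drawn independently from $(1-\pi)P_0+\pi P_1$. The prevalence $\pi\in(0,1/2]$ is known and the anomaly distribution $P_1$ is unknown. Queries are independent of $\mathcal U$.

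We treat two criteria together. The *ranking error* of a score is $1-\mathrm{AUROC}$, with half credit for ties. The *testing error* of a flagged set $A$ is $P_0(A)+P_1(A^c)$. A *rule* $d$ is a score or a set, and $\operatorname{err}(d,P_1)$ is its error. Subscripts $R$ and $T$ indicate the criterion, and statements without a subscript hold for both.

A *dictionary* is a family $\{F_\theta:\theta\in\Theta\}$ of distributions, called *patterns*. For example, $F_\theta$ may describe a normal graph with a specified subgraph planted in it. A mixing law $w$ gives the distribution $F_w=\int F_\theta\,w(d\theta)$. Unless stated otherwise, every $w$ is allowed. For a tolerance $\eta\ge0$, the minimax regret is

$$\mathfrak R=\inf_{\widehat d}\ \sup_{P_1}\Big\{\mathbb E\operatorname{err}(\widehat d(\mathcal U),P_1)-\inf_d\operatorname{err}(d,P_1)\Big\}.\tag{1}$$

The learner $\widehat d$ may randomize, and $P_1$ ranges over all distributions within total variation distance $\eta$ of an allowed mixture.

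## 4 Methodology

In this section the dictionary has $M\ge2$ patterns, so $\log M$ is the description length of one pattern. We build a finite list of candidate rules and use the population to select one of them.

### 4.1 Truncated Likelihood Ratios

Let $L_\theta=dF_\theta/dP_0$, with value $+\infty$ on a $P_0$-null set that carries any singular part. For $B>0$, define

$$L_w=\int L_\theta\,w(d\theta),\qquad L_\theta^B=L_\theta\mathbf 1\{L_\theta\le B\},\qquad L_w^B=\int L_\theta^B\,w(d\theta).$$

Each pattern is truncated before mixing. For $f\ge0$ and independent $X,X'\sim P_0$, put

$$\mathsf b_R(f)=\tfrac12\mathbb E\min\{f(X),f(X')\},\qquad \mathsf b_T(f)=\mathbb E\min\{f(X),1\}.$$

The optimal error against $F_w$ is $\mathsf b(L_w)$. Our central quantity is the *truncation gap*

$$\Delta(B)=\max_w\big\{\mathsf b(L_w)-\mathsf b(L_w^B)\big\}.\tag{2}$$

It is nonincreasing in $B$, and its definition involves no sample and no learner.

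### 4.2 Candidate Rules

Fix $\epsilon\in(0,1)$, and set $B=\epsilon^4n\pi^2/\log M$ and $k=\lceil B/\epsilon^2\rceil$. Let $\mathcal N$ contain all averages $k^{-1}\sum_{i\le k}L_{\theta_i}^B$. Each such average combines $k$ reference directions. If $B\le\epsilon$, take $\mathcal N=\{0\}$ instead. For $f\in\mathcal N$, let

$$\mathcal W_f=\{w:\mathbb E_0|L_w^B-f|\le\epsilon\}.$$

For each nonempty $\mathcal W_f$, our list contains a randomized rule whose worst error over $\{F_w:w\in\mathcal W_f\}$ is within $\epsilon$ of the smallest possible. This rule is adapted to the truncated part $f$ and guards against every compatible remainder.

### 4.3 Population Selection

Both criteria have the form

$$\operatorname{err}(d,P)=c_d+\int\ell_d\,dP,\qquad 0\le\ell_d\le1.\tag{3}$$

For a score $s$, we have $c_s=0$ and $\ell_s(x)=P_0\{s>s(x)\}+\frac12P_0\{s=s(x)\}$. For a set $A$, we have $c_A=P_0(A)$ and $\ell_A=\mathbf 1_{A^c}$. Randomized rules average these quantities. We select the candidate that minimizes

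$$\widehat{\operatorname{err}}(d)=c_d+\mathbb E_0\ell_d+\frac1\pi\Big(\frac1n\sum_{j=1}^n\ell_d(X_j)-\mathbb E_0\ell_d\Big).\tag{4}$$

As in PopGLAD, the population enters only through mean departures from normality. Here the departures are measured in the features $\ell_d$.

### 4.4 Theoretical Analysis

**Theorem 1 (Minimax regret of population scoring).** *For every $P_0$, every dictionary of $M\ge2$ patterns, and every $\epsilon\in(0,1)$,*

$$\Delta\Big(\frac{n\pi+1}{\epsilon^2}\Big)-2\epsilon\ \le\ \mathfrak R\ \le\ \Delta\Big(\frac{\epsilon^4n\pi^2}{\log M}\Big)+4\epsilon+2\eta.\tag{5}$$

*The rule of Sections 4.2 and 4.3 attains the upper bound.*

The same function appears on both sides with coefficient one. When $n\pi\ge1$, its two arguments differ by a factor of at most $2\log M/(\pi\epsilon^6)$. The theorem therefore determines the regret whenever $\Delta$ changes little over this range. It assumes no separation between patterns and no bound on how many are active.

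If the true normal distribution is only within total variation distance $\eta_0$ of $P_0$, the upper bound increases by at most $3\eta_0/\pi$. This covers a normal model fitted from separate data. Appendices A.2 and A.3 give the proofs.

## 5 Sample Complexity in Three Models

In Theorems 2 and 3, $p\to\infty$ and both $n$ and $\pi$ may depend on $p$. The tolerance $\eta>0$ is fixed and arbitrarily small, and each limiting upper bound carries an additional $2\eta$ that we omit. Both theorems also hold with $\eta=0$ when $\log(1/\pi)=o(h)$, with $h$ as defined in their statements. We write $\Phi$ for the standard normal CDF.

### 5.1 Gaussian Shifts

Let $P_0=N(0,I_p)$ and $F_\theta=N(\theta,I_p)$. Allow every mixture of at most $K$ shifts of norm at most $r$. Both bounds may depend on $p$ or be infinite.

**Theorem 2 (Heterogeneous Gaussian shifts).** *Put $h=\log(n\pi^2/p)$ and $H=\min\{\log K,r^2/2\}$, and suppose that $h\to\infty$.*

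*(a) If $\limsup H/h<1$, then $\mathfrak R\to0$.*

*(b) Suppose that $\liminf H/h>1$ and $h/\sqrt{p/2}\to\mu\in[0,\infty)$. Then $\mathfrak R_T\to v:=2\Phi(-\mu/2)$, and*

$$\max\{\Phi(-\mu/\sqrt2),\,v/25\}\le\liminf\mathfrak R_R\le\limsup\mathfrak R_R\le\min\{1/2,v\}.$$

When $H\to\infty$, the population size needed for testing regret $\epsilon\in(0,1)$ is therefore

$$n=\frac p{\pi^2}\Big[\min\Big\{K,\ e^{r^2/2},\ e^{\sqrt{2p}\,\Phi^{-1}(1-\epsilon/2)}\Big\}\Big]^{1+o(1)},\tag{6}$$

where $\eta\to0$ after $p\to\infty$. If $H=o(\sqrt p)$, the transition is abrupt. Below the threshold, every learner has worst-case ranking regret tending to $1/2$, the regret of a random ranking against a perfect oracle. Above it, the oracle AUROC is attainable. For unrestricted shifts, ranking regret $\epsilon$ is reached at

$$\log(n\pi^2)=(2+o(1))\sqrt{p\log(1/\epsilon)},$$

where $\epsilon\to0$ last.

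For shifts of norm at most $r$, the proof also gives a finite-sample guarantee. Regret at most $7\epsilon+2\eta$ is attained once

$$n\ge\frac p{\pi^2\epsilon^4}\,\log\Big(1+\frac{2r}\epsilon\Big)\exp\Big(\frac{r^2}2+r\sqrt{2\log(1/\epsilon)}\Big).\tag{7}$$

Thus, at fixed $r$ and $\epsilon$, the order $p/\pi^2$ that suffices for one common shift suffices for every distribution of shifts, including those with mean zero.

### 5.2 Categorical Features and Cancellation

Let $W_0,\ldots,W_J$ be fixed, distinct distributions on a finite alphabet, where $J\ge1$ and $W_0$ has full support. Take $P_0=W_0^{\otimes p}$ and $F_\theta=\bigotimes_iW_{\theta_i}$ for $\theta\in\{0,\ldots,J\}^p$. For a probability vector $\lambda$ on $\{1,\ldots,J\}$, put

$$W_\lambda=\sum_t\lambda_tW_t,\qquad D_t=\operatorname{KL}(W_t\|W_0),\qquad D_\lambda=\sum_t\lambda_tD_t.$$

We say that the changes *cancel in distribution* if $W_\lambda=W_0$ for some $\lambda$.

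**Theorem 3 (The cost of cancellation).** *Put $h=\log(n\pi^2)$, and suppose that $h\to\infty$.*

*(a) If the changes do not cancel in distribution, let $\sigma=\max_\lambda D_\lambda/\sqrt{\chi^2(W_\lambda\|W_0)}$. If $h/(\sigma\sqrt p)\to\mu\in(0,\infty)$, then $\mathfrak R_T\to2\Phi(-\mu/2)$, and all limit points of $\mathfrak R_R$ lie in $[\Phi(-\mu/\sqrt2),\,2\Phi(-\mu/2)]$.*

*(b) If they cancel, let $C=\max\{D_\lambda:W_\lambda=W_0\}$. If $\liminf h/p>C$, then $\mathfrak R\to0$. If $\limsup h/p<C$, then $\mathfrak R_T\to1$ and $\mathfrak R_R\to1/2$.*

*(c) Both statements remain true when the coordinates are the $p=\binom N2$ vertex pairs of a graph and every graph is relabeled uniformly at random.*

For example, let normal graphs follow $G(N,q)$ with $q$ fixed, and let anomalies contain planted subgraphs drawn from an arbitrary distribution. Then $\sigma=\sqrt{q/(1-q)}\log(1/q)$, and the required value of $n\pi^2$ is $e^{\Theta(N)}$. If patterns may also force non-edges, then $C$ is the binary entropy of $q$ and the requirement becomes $e^{\Theta(N^2)}$. Opposing Gaussian shifts cancel only in the mean. They still inflate the variance, which is why Theorem 2 has the smaller exponent.

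### 5.3 Arbitrary Normal Graphs

We now drop all independence assumptions. Let $\mathcal X$ be countably infinite, such as the set of all finite graphs, and let $P_0$ be arbitrary. An *edit dictionary* consists of the laws of $T_\theta(Y)$, where $Y\sim P_0$ and each $T_\theta:\mathcal X\to\mathcal X$ is injective. Toggling a specified set of vertex pairs is one example. Define the surprise $\imath(x)=-\log P_0(x)$ and

$$\Lambda(u)=1-\sup_{a\in\mathbb R}P_0\{a\le\imath\le a+u\}.$$

This is one minus the Lévy concentration function of the surprise.

**Theorem 4 (Injective edits).** *For every $B\ge1$, every edit dictionary satisfies $\Delta(B)\le\Lambda(\log B)$. Conversely, if a finite set $\mathcal X_0$ has $P_0(\mathcal X_0)\ge1-\epsilon$, then some edit dictionary with $M\le|\mathcal X_0|^2+1$ satisfies*

$$\Delta_T(B)\ge\Lambda(\log B)-\epsilon,\qquad \Delta_R(B)\ge\tfrac14\Lambda(\log B)-\epsilon.$$

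The worst-case price of heterogeneity is thus a property of the normal distribution alone. If the surprise has variance $V$, Chebyshev's inequality and Theorem 1 give regret at most $5\epsilon+2\eta$ once

$$n\ge\frac{\log M}{\pi^2\epsilon^4}\,e^{2\sqrt{V/\epsilon}}.$$

In particular, suppose normal graphs are uniform on any family of $N$-vertex graphs, such as those with a given degree sequence. Then $V=0$, and $O(N^2/(\pi^2\epsilon^4))$ references suffice for every distribution of toggled edge sets.

## 6 Conclusion

We characterized the value of an unlabeled population under arbitrary anomaly heterogeneity. Small likelihood ratios can always be learned in aggregate, and the minimax regret comes from the large ones. Evaluating this effect gives sharp population sizes for Gaussian features and random graphs, and a worst-case law for every normal graph distribution.

The results concern sample size. Our rule searches an exponentially large list, and we make no claim of computational efficiency. For general dictionaries, the two sides of Theorem 1 differ in their dependence on $\pi$ and $\log M$. For extremely rare anomalies, the matching bounds in Theorems 2 and 3 use a positive tolerance. Efficient rules and the case $\eta=0$ in that regime remain open.

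## A Theoretical Analysis and Proofs

### A.1 Notation and Basic Inequalities

Function norms are taken under $P_0$. For integrable $f\ge0$, let $d_f$ be the score $f$ or the set $\{f>1\}$, according to the criterion. This rule minimizes $c_d+\mathbb E_0[\ell_df]$, and the minimum is $\mathsf b(f)$. For sets, this is pointwise minimization. For scores, symmetrization writes the objective as half the expectation of a convex combination of $f(X)$ and $f(X')$, and $d_f$ always selects the smaller value. The functional $\mathsf b$ is monotone and satisfies $|\mathsf b(f)-\mathsf b(g)|\le\|f-g\|_1$.

Let $d_{f,A}$ be $d_f$ with the set $A$ additionally flagged. For ranking, this means assigning score $+\infty$ on $A$.

**Lemma 1 (Flagging).** *Suppose that the restriction of a distribution $P$ to $A^c$ is at most $gP_0+\nu$, where $g\ge0$ is integrable and $\nu$ is a measure of mass at most $\beta$. Then*

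$$\operatorname{err}(d_{f,A},P)\le P_0(A)+\beta+\mathsf b(f)+\mathbb E_0[\ell_{d_f}(g-f)].$$

*Proof.* We have

$$\operatorname{err}(d_{f,A},P)\le P_0(A)+c_{d_f}+\int_{A^c}\ell_{d_f}\,dP.\tag{8}$$

For sets, this is a union bound. For scores, the new loss is at most $P_0(A)$ on $A$ and at most $P_0(A)+\ell_{d_f}$ elsewhere. The integral in (8) is at most $\mathbb E_0[\ell_{d_f}g]+\beta$, and $c_{d_f}+\mathbb E_0[\ell_{d_f}f]=\mathsf b(f)$. □

Taking $P=F_w$ and $f=g=L_w^B$ gives, for every set $A$,

$$\Delta(B)\le P_0(A)+\max_\theta F_\theta\big(A^c\cap\{L_\theta>B\}\big).\tag{9}$$

**Lemma 2 (Selection).** *For any $P_1$ and any list of $m$ randomized rules, the minimizer of (4) has expected error at most the smallest error in the list plus $\sqrt{\log m/(2n\pi^2)}$.*

*Proof.* Estimate (4) is unbiased. By Hoeffding's lemma, its deviation is sub-Gaussian with variance proxy $1/(4n\pi^2)$. Hence

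$$\mathbb E\max_d\{\operatorname{err}(d,P_1)-\widehat{\operatorname{err}}(d)\}\le\sqrt{\log m/(2n\pi^2)}.$$

Add the inequality $\mathbb E\min_d\widehat{\operatorname{err}}(d)\le\min_d\operatorname{err}(d,P_1)$. □

### A.2 The Upper Bound in Theorem 1

*The sets $\mathcal W_f$ cover all mixing laws.* If $B\le\epsilon$, this follows from $L_w^B\le B$. Otherwise, draw $\vartheta_1,\ldots,\vartheta_k$ independently from $w$. Since $\mathbb E_0(L_\theta^B)^2\le B$,

$$\mathbb E\Big\|\frac1k\sum_iL_{\vartheta_i}^B-L_w^B\Big\|_2^2\le\frac Bk\le\epsilon^2.$$

Some realization is therefore within $\epsilon$ of $L_w^B$ in $L^1$.

*Each candidate is accurate on its set.* The set $\mathcal W_f$ is compact and convex. The error vectors $(\operatorname{err}(d,F_\theta))_\theta$ of finitely randomized rules form a bounded convex subset of $\mathbb R^M$. Apply the finite-dimensional minimax theorem to its closure and $\mathcal W_f$. It shows that the candidate for $f$ has error at most $\max_{w'\in\mathcal W_f}\mathsf b(L_{w'})+\epsilon$ throughout $\mathcal W_f$. For any $w,w'\in\mathcal W_f$,

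$$\mathsf b(L_{w'})\le\Delta(B)+\mathsf b(L_{w'}^B)\le\Delta(B)+\mathsf b(L_w^B)+2\epsilon\le\Delta(B)+\mathsf b(L_w)+2\epsilon.$$

The candidate thus has regret at most $\Delta(B)+3\epsilon$ against $F_w$. By (3), replacing $F_w$ with a distribution within distance $\eta$ changes every error by at most $\eta$. It therefore adds at most $2\eta$ to the regret.

*Selection costs at most $\epsilon$.* If $B\le\epsilon$, there is one candidate. Otherwise $k\le2B/\epsilon^2$, and the logarithm of the number of candidates is at most $k\log M\le2\epsilon^2n\pi^2$. Lemma 2 completes the proof. □

If the true normal distribution is within distance $\eta_0$ of $P_0$, every error changes by at most $\eta_0$, and (4) acquires a bias of at most $\eta_0/\pi$. The bound increases by at most $2\eta_0+2\eta_0/\pi\le3\eta_0/\pi$.

### A.3 Lower Bounds from Random Patterns

Fix a mixing law $w$ on a possibly infinite dictionary. Let $\kappa\le1$ satisfy

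$$\operatorname{KL}(F_{w'}\|F_w)\le\kappa\operatorname{KL}(w'\|w)\quad\text{for all }w'.$$

Data processing always permits $\kappa=1$. Let $\widetilde F_\theta$ be modified patterns with $\mathbb E_w\operatorname{TV}(\widetilde F_\vartheta,F_\vartheta)\le\zeta$. Put $\bar D=\mathbb E_w\operatorname{KL}(\widetilde F_\vartheta\|P_0)$, and let $B'$ bound all densities $d\widetilde F_\theta/dP_0$. Both quantities may be infinite.

**Lemma 3 (Random patterns).** *Draw $\vartheta_1,\ldots,\vartheta_k$ independently from $w$, and set $P_1=k^{-1}\sum_i\widetilde F_{\vartheta_i}$. For every $B>0$, every learner has average regret at least*

$$\mathsf b(L_w)-\mathsf b(L_w^B)-\frac kB-2\zeta-\xi,\qquad \xi=\min\Big\{\frac{n\pi}k,\ \sqrt{\frac{\kappa n\pi\bar D}{2k}},\ \frac{\pi\sqrt{\kappa nB'}}k\Big\}.$$

*Proof.* We evaluate both the learner and the oracle against $P^\circ=k^{-1}\sum_iF_{\vartheta_i}$, while keeping the references unchanged. This alters the average regret by at most $2\zeta$.

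*The oracle.* Let $A=\bigcup_i\{L_{\vartheta_i}>B\}$. Markov's inequality gives $P_0(A)\le k/B$. Apply Lemma 1 with $f=L_w^B$, $g=k^{-1}\sum_iL_{\vartheta_i}^B$, and $\beta=0$. The function $f$ is deterministic and $\mathbb Eg=f$. The average oracle error is therefore at most $k/B+\mathsf b(L_w^B)$.

*The learner.* By symmetry, its average error is $\mathbb E[c_{\widehat d}+\ell_{\widehat d}(X)]$, where $X$ is a fresh draw from $F_{\vartheta_1}$. The marginal law of $X$ is $F_w$. If $X$ were independent of $\mathcal U$, this error would be at least $\mathsf b(L_w)$. It suffices to show that the law of $(\mathcal U,X)$ is within total variation distance $\xi$ of the product of its marginals.

With probability at least $1-n\pi/k$, no reference is generated from index $1$. On this event, $X$ is independent of $\mathcal U$ and has law $F_w$. Redrawing $X$ from $F_w$ on the complementary event gives a coupling that proves the first bound.

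For the other two bounds, let $Q=(1-\pi)P_0+\pi P_1$. Obtain $\bar Q$ from $Q$ by replacing $\widetilde F_{\vartheta_1}$ with $P_0$. The indices are independent and $\bar Q$ does not depend on $\vartheta_1$, so

$$I(\vartheta_1;\mathcal U)\le I(\vartheta_1;\mathcal U\mid\vartheta_2,\ldots,\vartheta_k)\le n\,\mathbb E\operatorname{KL}(Q\|\bar Q).$$

Joint convexity gives $\mathbb E\operatorname{KL}(Q\|\bar Q)\le\pi\bar D/k$. Since $\bar Q\ge P_0/2$, we also have $\operatorname{KL}(Q\|\bar Q)\le\chi^2(Q\|\bar Q)\le2\pi^2B'/k^2$. Applying the definition of $\kappa$ to the posterior law of $\vartheta_1$ gives $I(X;\mathcal U)\le\kappa I(\vartheta_1;\mathcal U)$. Pinsker's inequality yields both remaining bounds. □

*Proof of the lower bound in Theorem 1.* Take $\widetilde F_\theta=F_\theta$, $k=\lceil n\pi/\epsilon\rceil$, and $B=(n\pi+1)/\epsilon^2$. Let $w$ attain (2). Then $\zeta=0$, $\xi\le\epsilon$, and $k/B\le\epsilon$. □

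The next lemma gives the sharp dependence on prevalence. Below, $\vartheta\sim w$ and $X\sim F_\vartheta$.

**Lemma 4 (Rare anomalies).** *Consider a sequence of models with $a\to\infty$, and fix $\delta\in(0,1/7)$. Suppose that $P_0$ is an admissible pattern, that $\vartheta$ is admissible with probability tending to one, and that all mixtures of at most $e^a$ admissible patterns are allowed. Assume*

$$\Pr\{\log L_\vartheta(X)>(1+\delta)a\}\to0,\qquad \kappa n\pi^2\le e^{(1-6\delta)a}.$$

*Then, for fixed $\eta>0$ and $B=e^{(1-\delta)a}$,*

$$\mathfrak R\ge\mathsf b(L_w)-\mathsf b(L_w^B)-o(1).\tag{10}$$

*This also holds for $\eta=0$ if $\log(1/\pi)=o(a)$ and $\mathbb E\operatorname{KL}(F_\vartheta\|P_0)=O(a)$. If $\log L_\vartheta(X)/a\to1$ in probability, then $\mathsf b(L_w^B)\to0$.*

*Proof.* Take $k=\lceil e^{(1-2\delta)a}\rceil$, so that $k/B\to0$. Let $t_\theta=F_\theta\{L_\theta>e^{(1+\delta)a}\}$. If $\theta$ is admissible and $t_\theta\le\eta$, form $\widetilde F_\theta$ by deleting this upper tail and adding $t_\theta P_0$. Otherwise set $\widetilde F_\theta=P_0$.

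Each modified pattern is within distance $\eta$ of an admissible one, so the distribution $P_1$ in Lemma 3 belongs to the class in (1). Since $\mathbb Et_\vartheta\to0$, Markov's inequality gives $\zeta\to0$. We may take $B'=e^{(1+\delta)a}+1$, and the third bound on $\xi$ is $O(e^{-\delta a/2})$.

For $\eta=0$, replace only the inadmissible patterns by $P_0$. The second bound on $\xi$ is then at most $e^{-2\delta a+o(a)}$. Finally, $\mathsf b(L_w^B)\le\|L_w^B\|_1=\Pr\{L_\vartheta(X)\le B\}$, which proves the last statement. □

For $Z\sim N(0,1)$, write $E_\mu=e^{\mu Z-\mu^2/2}$. This is the likelihood ratio of $N(\mu,1)$ to $N(0,1)$. If $L_w$ converges to $E_\mu$ in distribution under $P_0$, then bounded convergence and Fatou's lemma give

$$\mathsf b_T(L_w)\to2\Phi(-\mu/2),\qquad \liminf\mathsf b_R(L_w)\ge\Phi(-\mu/\sqrt2).\tag{11}$$

Every mixing law used with Lemma 4 below satisfies $\mathbb E\operatorname{KL}(F_\vartheta\|P_0)=O(a)$. This yields the assertions about $\eta=0$ in Section 5.

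### A.4 Gaussian Shifts: Proof of Theorem 2

Under $F_\theta$, the variable $\log L_\theta$ has law $N(\|\theta\|^2/2,\|\theta\|^2)$. We also use $\|L_\theta-L_{\theta'}\|_1\le\|\theta-\theta'\|$.

**Part (a).** For some $\delta>0$ and every large $p$, either $r^2/2\le(1-\delta)h$ or $K\le e^{(1-\delta)h}$. Fix $\epsilon\in(0,1)$.

For the first case, use an $\epsilon$-net of the ball of radius $r$ as the dictionary. It has $\log M\le p\log(1+2r/\epsilon)$, and rounding adds at most $\epsilon$ to the tolerance. Equation (9) with $A=\varnothing$ gives $\Delta(B)\le\epsilon$ when $\log B\ge r^2/2+r\sqrt{2\log(1/\epsilon)}$. Theorem 1 now proves the guarantee under (7), and (7) holds for large $p$.

For the second case, put $r_0=\sqrt{32\log(K/\epsilon)}$ and fix a $1/2$-net of the unit sphere with at most $5^p$ points. For each active shift with $\|\theta\|>r_0$, choose a net point $u$ with $u^\top\theta\ge\|\theta\|/2$ and flag $\{u^\top x>r_0/4\}$. The union $A$ of these halfspaces has $P_0(A)\le Ke^{-r_0^2/32}=\epsilon$. Each such pattern has $F_\theta(A^c)\le\epsilon$.

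Let $g$ be the density contributed by the remaining shifts. Round them to an $\epsilon$-net of the ball of radius $r_0$, and round their weights down to multiples of $\epsilon/K$. This gives $f$ with $\|f-g\|_1\le2\epsilon$. Since $\mathsf b(g)\le\mathsf b(L_w)$, Lemma 1 shows that $d_{f,A}$ has regret at most $6\epsilon$ against $F_w$. The logarithm of the number of possible rules is $O_\epsilon(Kp\log(2K))=o(n\pi^2)$. Apply Lemma 2 and let $\epsilon\to0$.

**Upper bounds in part (b).** Constant rules give $\mathfrak R_T\le1$ and $\mathfrak R_R\le1/2$, so assume $\mu>0$. We allow all mixing laws.

Collapse $\{\|x\|>p\}$ to one point. By (8), this raises the optimal error by at most $P_0\{\|x\|>p\}\le1/p$. Take the dictionary consisting of a $1/p$-net of shifts in the ball of radius $2p$, together with the point mass at the new point. Every collapsed pattern is within distance $1/p$ of this dictionary, and $\log M=O(p\log p)$. For fixed $\epsilon$, the upper bound in Theorem 1 therefore uses $\log B=(\mu+o(1))\sqrt{p/2}$.

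Let $S=(\|x\|^2-p)/\sqrt{2p}$ and $A=\{S>\mu/2\}$, which includes the new point. Then $P_0(A)\to\Phi(-\mu/2)$. Fix $\delta\in(0,\mu)$.

- If $\|\theta\|^2/2\le(\mu-\delta)\sqrt{p/2}$, then $F_\theta\{L_\theta>B\}\to0$ uniformly.
- When $\|\theta\|^2/2$ equals this boundary value, $S$ converges to $N(\mu-\delta,1)$. The noncentral chi-square law is stochastically increasing in $\|\theta\|$. Hence all larger shifts satisfy $F_\theta(A^c)\le\Phi(-\mu/2+\delta)+o(1)$.

Apply (9) and Theorem 1, and let $\delta,\epsilon\to0$.

**Lower bounds in part (b).** Put $a=h/(1-7\delta)$ and $\mu'=\mu/(1-7\delta)$, with $\delta$ small enough that $\liminf H/a>1$. Take $w=N(0,\tau I_p)$ with $\tau=2a/p$. Both $\|\vartheta\|^2/(2a)$ and $\log L_\vartheta(X)/a$ tend to one in probability. Thus $\|\vartheta\|\le r$ with probability tending to one, and $e^a\le K$ for large $p$.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) implies that an Ornstein–Uhlenbeck step with correlation $\rho$ contracts relative entropy to the standard Gaussian by the factor $\rho^2$. After rescaling, we may take $\kappa=\tau/(1+\tau)$. Then $\kappa n\pi^2\le2ae^h\le e^{(1-6\delta)a}$ for large $p$. Since $\tau\sqrt{p/2}\to\mu'$, under $P_0$ we have

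$$\log L_w=-\frac p2\log(1+\tau)+\frac{\tau\|x\|^2}{2(1+\tau)}=\mu'S-\frac{\mu'^2}2+o_P(1).$$

Lemma 4 and (11), followed by $\delta\to0$, give the bounds $2\Phi(-\mu/2)$ and $\Phi(-\mu/\sqrt2)$.

It remains to prove the bound $v/25$, which is needed only for $\mu>0$. Use the equal mixture of $N(0,\tau I_p)$ and the point mass at the first unit vector. Since $\log p=o(h)$, Lemma 4 applies with $\kappa=1$. Let $f=e^{x_1-1/2}$. Then $\|L_w^B-f/2\|_1\to0$, and $L_w$ converges in distribution to $(f+E)/2$, where $E$ is an independent copy of $E_{\mu'}$. With $(f',E')$ an independent copy of $(f,E)$, Fatou's lemma bounds the limiting gap in (10) below by

$$\tfrac14\mathbb E\big[\min\{f+E,f'+E'\}-\min\{f,f'\}\big].$$

The integrand is nonnegative. On $\{f\le1,\ f'\ge2\}$ it is at least $\min\{E,1\}$, and the symmetric event contributes equally. The gap is therefore at least

$$\tfrac12\,\Phi(1/2)\,\Phi(-1/2-\log2)\cdot2\Phi(-\mu'/2)\ \ge\ \tfrac1{25}\cdot2\Phi(-\mu'/2).$$

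Letting $\delta\to0$ completes the proof. □

### A.5 Categorical Features: Proof of Theorem 3

Here $\log M=O(p)$, so for fixed $\epsilon$ the upper bound in Theorem 1 uses $\log B=h-O(\log p)$. Let $m(\theta)$ count the nonzero coordinates of $\theta$. Under $F_\theta$, the variable $\log L_\theta$ has mean $D(\theta)=\sum_iD_{\theta_i}\asymp m(\theta)$ and variance $O(m(\theta))$.

**Part (a).** Work in $L^2(W_0)$, with $v_t=W_t/W_0-1$ and $v_\lambda=\sum_t\lambda_tv_t$. Let $\lambda$ attain $\sigma$. Then $v_\lambda/D_\lambda$ is the point of smallest norm in the convex hull of the vectors $v_t/D_t$, and its norm is $1/\sigma$. Set $g=v_\lambda/\|v_\lambda\|$. This function has mean zero and variance one under $W_0$. The projection inequality gives

$$\mathbb E_{W_t}g=\langle g,v_t\rangle\ge D_t/\sigma.$$

For the upper bound, let $S=p^{-1/2}\sum_ig(x_i)$ and $A=\{S>\mu/2\}$. Then $P_0(A)\to\Phi(-\mu/2)$ and $\mathbb E_{F_\theta}S\ge D(\theta)/(\sigma\sqrt p)$. Fix $\delta\in(0,\mu)$. The following estimates are uniform in $\theta$.

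- If $D(\theta)\le(\mu-\delta)\sigma\sqrt p$, Chebyshev's inequality gives $F_\theta\{L_\theta>B\}\to0$.
- If $D(\theta)$ is larger and $m(\theta)\le p^{3/4}$, the changed coordinates contribute mean at least $\mu-\delta$ and variance $o(1)$ to $S$. The central limit theorem for the other coordinates gives $F_\theta(A^c)\le\Phi(-\mu/2+\delta)+o(1)$.
- If $m(\theta)>p^{3/4}$, then $S$ has diverging mean and bounded variance, so $F_\theta(A^c)\to0$.

Equation (9) and Theorem 1 give the upper bound as $\delta,\epsilon\to0$.

For the lower bound, fix $\mu'>\mu$. Change each coordinate independently with probability $\alpha=\mu'/(\|v_\lambda\|\sqrt p)$, and draw its type from $\lambda$. The mixture likelihood ratio is

$$L^*=\prod_i\big(1+\mu'g(x_i)/\sqrt p\big),$$

which converges in distribution to $E_{\mu'}$ under $P_0$. The variable $\log L_\vartheta(X)$ has mean $a=\mu'\sigma\sqrt p$ and variance $O(\sqrt p)$. Apply Lemma 4 with $\kappa=1$ and small $\delta$, use (11), and let $\mu'\downarrow\mu$.

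**Part (b).** For the lower bound, draw all $\vartheta_i$ independently from a vector $\lambda$ attaining $C$. Then $L_w=1$ and $\log L_\vartheta(X)/(Cp)\to1$ in probability. Lemma 4 applies with $a=Cp$, and $\mathsf b_T(1)=1$, $\mathsf b_R(1)=1/2$. Constant rules match these values.

For the upper bound, choose $\delta>0$ with $\liminf h/p>C+2\delta$. Patterns with $D(\theta)\le(C+\delta)p$ satisfy $F_\theta\{L_\theta>B\}\to0$ uniformly.

A probability vector $\nu$ on $\{0,\ldots,J\}$ with $\sum_t\nu_tW_t=W_0$ has $\sum_t\nu_tD_t\le C$, as one sees by removing $\nu_0$ and normalizing. By compactness, there is $c>0$ such that every remaining pattern has $\|p^{-1}\sum_iW_{\theta_i}-W_0\|_1\ge c$. Flag the observations whose empirical symbol frequencies differ from $W_0$ by at least $c/2$ in $\ell_1$. These frequencies have variance $O(1/p)$, so both terms in (9) vanish.

**Part (c).** The relabeled pattern $\bar F_\theta$ averages the patterns in the orbit $O_\theta$ of $\theta$ under vertex permutations. It is a mixture from the original dictionary, so the upper bounds persist.

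Its likelihood ratio $\bar L_\theta$ is invariant under relabeling and has the same law under $F_\theta$ and $\bar F_\theta$. Moreover, $\bar L_\theta\ge L_\theta/|O_\theta|$, and Markov's inequality gives $F_\theta\{\bar L_\theta>tL_\theta\}\le1/t$. Thus the concentration required by Lemma 4 persists whenever $\log|O_\vartheta|=o_P(a)$. In part (b), this follows from $\log N!=o(p)$.

In part (a), we localize the pattern. Let $V$ contain each vertex independently with probability $\rho=(\log N)^{-2}$. Change only pairs inside $V$, each with probability $\alpha/\rho^2$ and with type drawn from $\lambda$. Conditional on $V$, the variable $\log L_\vartheta(X)$ has mean $\binom{|V|}2\alpha D_\lambda/\rho^2$ and variance of at most that order. Hence $\log L_\vartheta(X)/a\to1$ in probability. Also $\log|O_\vartheta|\le|V|\log N=o_P(N)$, while $a\asymp N$.

This mixing law is invariant under relabeling, so it remains to identify the limit of $L_w$. For an independent copy $V'$ of $V$,

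$$\mathbb E_0L_w^2=\mathbb E\Big(1+\frac{\mu'^2}{\rho^4p}\Big)^{\binom{|V\cap V'|}2},\qquad \mathbb E_0L_wL^*=\mathbb E\Big(1+\frac{\mu'^2}{\rho^2p}\Big)^{\binom{|V|}2}.$$

Both integrands are at most $\exp(\mu'^2\log^8N)$. By Chernoff's inequality, $|V|$ and $|V\cap V'|$ are within a factor $1\pm N^{-1/4}$ of their means, except with probability at most $e^{-N^{1/3}}$ for large $N$. Both expectations therefore tend to $e^{\mu'^2}$, as does $\mathbb E_0(L^*)^2$. Hence $\|L_w-L^*\|_2\to0$, and the lower bound follows as before. □

### A.6 Injective Edits: Proof of Theorem 4

Put $u=\log B$.

**Upper bound.** Fix $a$ and let $A=\{\imath>a+u\}$. Suppose that $P_0(y)>0$ and $x=T_\theta(y)\notin A$. Injectivity gives $L_\theta(x)=e^{\imath(x)-\imath(y)}$. If $L_\theta(x)>B$, it follows that $\imath(y)<a$. Equation (9) gives

$$\Delta(B)\le P_0\{\imath>a+u\}+P_0\{\imath<a\}.$$

Taking the infimum over $a$ proves the claim.

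**A transport plan.** Remove points of zero probability from $\mathcal X_0$. Consider measures $\gamma$ on $\mathcal X_0^2$ that are supported on $\{(y,x):\imath(x)>\imath(y)+u\}$ and have both marginals at most $P_0$. Choose one with maximal mass $m$. By the max-flow min-cut theorem,

$$m=\min_{Y\subseteq\mathcal X_0}\{P_0(\mathcal X_0\setminus Y)+P_0(\Gamma(Y))\},$$

where $\Gamma(Y)$ is the set of permitted targets of $Y$. For nonempty $Y$, let $a=\min_Y\imath$. The two sets contain the points of $\mathcal X_0$ with $\imath<a$ and with $\imath>a+u$, respectively. For empty $Y$, the expression is at least $1-\epsilon$. Thus $m\ge\Lambda(u)-\epsilon$.

**The dictionary.** Let $\alpha$ and $\beta$ be the densities of the source and target marginals of $\gamma$ relative to $P_0$. Put $g=1-\max\{\alpha,\beta\}$ on $\mathcal X_0$, and define

$$\Pi(y,x)=\frac{\gamma(y,x)}{P_0(y)}+g(y)\mathbf 1\{x=y\}.$$

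The row sums are $\alpha+g\le1$. Since $P_0(y)\ge P_0(x)$ on the support of $\gamma$, the column sums are at most $\beta+g\le1$. A nonnegative matrix with row and column sums at most one is a convex combination of partial permutation matrices (Mirsky, 1959). By Carathéodory's theorem, $|\mathcal X_0|^2+1$ terms suffice. Let $w$ be their weights. Extend each partial permutation to an injection of $\mathcal X$ by mapping all unassigned points injectively into the infinite set $\mathcal X\setminus\mathcal X_0$.

**The gaps.** On $\mathcal X_0$, a fixed point has likelihood ratio $1\le B$, and every other image has likelihood ratio above $B$. Hence $L_w=g+\beta\le1$ and $L_w^B=g$ on $\mathcal X_0$. The integrands defining the gap in (2) are nonnegative, so we may restrict them to $\mathcal X_0$. For testing, this gives $\Delta_T(B)\ge\mathbb E_0\beta=m$.

For ranking, let $s(t)$, $v(t)$, and $z(t)$ be the $P_0$-masses of the points of $\mathcal X_0$ with $g\le t<g+\beta$, with $g>t$, and with $g+\beta\le t$, respectively. For $t\in[0,1]$, their sum lies in $[1-\epsilon,1]$. We have $\int_0^1s=m$ and $\int_0^1z=\mathbb E_0(\alpha-\beta)_+\le m$. Since $s+z\le1$, we also have $sz\le(s+z)/4$, and so $\int_0^1sz\le m/2$. The layer-cake formula now gives

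$$\Delta_R(B)\ge\frac12\int_0^1\big[(s+v)^2-v^2\big]\,dt\ge\frac12\int_0^1s\,(1-\epsilon-z)\,dt\ge\frac m4-\frac\epsilon2\ge\frac{\Lambda(u)}4-\epsilon.$$

This completes the proof. □
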